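\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Ll}{\langle}
\newcommand{\Rr}{\rangle}
\newcommand{\ul}{\underline}
\newcommand{\mcl}{\mathcal}
\newcommand{\HS}{\mathrm{HS}}

\title{Corrected Stochastic Delay Modified Equation: Upper and Lower Bounds of Order $m^3\eta^5$ for the Approximation of Stochastic Variance Reduced Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
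Zhang, Tian and Ding approximated the stochastic variance reduced gradient (SVRG) algorithm to weak order 1 by a degenerate stochastic delay modified equation (SDME). We determine how far this can be improved for smooth objectives, on a finite horizon, at the ends of the epochs. For step size $\eta$ and epoch length $m\ge2$, we construct a degenerate SDME with error $O(m^3\eta^5)$ on test functions with three bounded derivatives. The order is thus 5 for fixed $m$, and 2 for fixed $m\eta$. We prove a matching worst-case lower bound for all Brownian equations, possibly path dependent, whose coefficients are regular uniformly in $m$ and $\eta$. For test functions with one or two bounded derivatives, the sharp errors in this class of equations are $m\eta^2$ and $m^2\eta^{7/2}$.
\end{abstract}

\section{Introduction}

The SVRG algorithm of Johnson and Zhang \cite{JZ13} reduces the noise of stochastic gradient descent (SGD) by means of a reference point, which is renewed every $m$ steps. Its continuous time models are therefore equations with delay.

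For SGD with step size $\eta$, Li, Tai and E \cite{LTE17,LTE19} constructed stochastic modified equations of weak orders 1 and 2. Beyond order 2, the conditions obtained by matching one-step expansions are overdetermined, see \cite{Sha06} and \cite[Section 3.3]{LSZH24}. For SVRG, a stochastic delay equation was proposed by Orvieto and Lucchi \cite{OL19}. Chen, Lu and Xu \cite{CLX22} proved a Wasserstein-1 bound for SVRG with added Langevin noise, which makes the equation non-degenerate.

The closest work is that of Zhang, Tian and Ding \cite{ZTD26}, who treat SVRG itself. For $1\le m\eta\le T$, they bound the error of the degenerate SDME at the ends of the epochs by $C\eta$ in the distance $d_2$. Here
\[
d_r(X,X')=\sup_{g\in\mcl G_1^r}|\E g(X)-\E g(X')|
\]
is the smooth Wasserstein distance, and $\mcl G^r_1$ consists of the $g\in\mcl C^r(\R^d)$ with $\|\nabla^jg\|_\infty\le1$ for $1\le j\le r$. Their rate is sharp for their equation, but the gradient flow attains it as well (Remark \ref{r:old}). This leaves open how accurate a delay equation can be.

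We answer this question for smooth objectives and all $2\le m\le T/\eta$. We consider Brownian equations whose coefficients are regular uniformly in $m$ and $\eta$ (Definition \ref{d:adm}). In this class, the best worst-case error at the ends of the epochs up to time $T$ has the following size.
\begin{center}
\begin{tabular}{l|ccc}
 & $d_1$ & $d_2$ & $d_r,\ r\ge3$\\ \hline
$2\le m\le T/\eta$ & $m\eta^2$ & $m^2\eta^{7/2}$ & $m^3\eta^5$\\
$1\le m\eta\le T$ & $\eta$ & $\eta^{3/2}$ & $\eta^2$\\
$m$ fixed & $\eta^2$ & $\eta^{7/2}$ & $\eta^5$
\end{tabular}
\end{center}
One explicit degenerate SDME attains all of these rates. In the distance and the regime of \cite{ZTD26}, the rate $\eta$ can thus be improved to $\eta^{3/2}$ and, in our class, no further. For shorter epochs, variance reduction raises the attainable weak order from 2 to as much as 5.

The exponents come from the size of the noise. Put $h=m\eta$. One SVRG step has noise of size $\eta h$, so over unit time the variance is of size $\eta h^2$ and the third cumulant of size $\eta^2h^3=m^3\eta^5$. The proof has two parts. For the upper bound, we match the mean and covariance to this precision. We do so over whole epochs rather than step by step, because the first step of an epoch is deterministic while the diffusion produces noise at once. The tool is a three-parameter quadrature formula, which uses the symmetry of the noise covariance in the current and reference points. For the lower bound, we show that a regular diffusion builds up skewness too slowly over a short time. Over a long epoch it can catch up (Section \ref{s:long}), so for long epochs we construct a problem whose noise starts just before the epoch ends.

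We use classical backward error analysis \cite[Chapter IX]{HLW06} and small noise linearization \cite[Chapter 2]{FW12}. That small noise permits higher weak accuracy is known in numerical analysis from \cite{MT97}. The upper bounds in $d_1,d_2,d_3$ also use a central limit theorem of Fang, Su, Wang and Wang \cite{FSWW26}. The upper bound in $d_4$ and the lower bounds do not.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm, $*$ for the transpose, and $\Ll\cdot,\cdot\Rr$ for both the Euclidean and the Hilbert--Schmidt inner product. Derivatives are measured in operator norm. For a random vector $X$, $\|X\|_p$ is its $L^p$ norm and $\mcl N(X)$ is the Gaussian law with the same mean and covariance. The Wasserstein-2 distance is denoted by $\mcl W_2$.

Throughout, $T,R>0$ are fixed, $\eta\in(0,1]$, $m\ge2$ and $h=m\eta\le T$. The start of the current epoch is $\ul k=m\lfloor k/m\rfloor$ for an iteration index $k$, and $\ul\tau=h\lfloor\tau/h\rfloor$ for a time $\tau$. Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They may depend on $d,T,R,r,p$, on finitely many of the bounds $M_j$ below, and on the constant $K$ of Definition \ref{d:adm}. They never depend on $m$ or $\eta$.

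\section{The Mathematical Framework and Main Results}

\subsection{The Stochastic Variance Reduced Gradient Algorithm}

Let $F=\frac1n\sum_{i=1}^nf_i$ on $\R^d$, and let $\gamma,\gamma_1,\gamma_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. From a deterministic point $z_0$ with $|z_0|\le R$, SVRG computes
\[
z_{k+1}=z_k-\eta\big[\nabla f_{\gamma_{k+1}}(z_k)-\nabla f_{\gamma_{k+1}}(z_{\ul k})+\nabla F(z_{\ul k})\big]
\]
and returns the points $z_{sm}$, $s=0,1,\dots$. Put
\[
u_i=\nabla F-\nabla f_i,\qquad \xi_i(x,y)=u_i(x)-u_i(y),\qquad \sigma(x,y)=\E\big[\xi_\gamma(x,y)\xi_\gamma(x,y)^*\big].
\]
Then $\E\xi_\gamma(x,y)=0$ and
\begin{equation}\label{e:svrg}
z_{k+1}=z_k-\eta\nabla F(z_k)+\eta\,\xi_{\gamma_{k+1}}(z_k,z_{\ul k}).
\end{equation}

\begin{assumption}\label{a:smooth}
The $f_i$ are smooth, and $\max_i\|\nabla^jf_i\|_\infty\le M_j<\infty$ for every $j\ge1$.
\end{assumption}

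This is more smoothness than \cite{ZTD26} requires. We assume neither convexity nor any lower bound on $\sigma$. Since the steps are $O(\eta)$, we have
\begin{equation}\label{e:xi}
|\xi_i(z_k,z_{\ul k})|\le C|z_k-z_{\ul k}|\le Ch .
\end{equation}

\begin{remark}\label{r:cut}
Suppose only that the $f_i$ are smooth with $M$-Lipschitz gradients. Then $|z_{k+1}|\le|z_k|+\eta(|\nabla F(0)|+3M\max_{j\le k}|z_j|)$, so up to time $T$ the iterates stay in a fixed ball. The same holds for gradient descent. Multiplying the $f_i$ by a cutoff equal to 1 near this ball enforces Assumption \ref{a:smooth} and does not change the iterates. Hence our lower bounds apply to such problems as stated, and our upper bound applies to the equation built from the truncated functions.
\end{remark}

\subsection{Corrected and Admissible Delay Equations}

The SDME of \cite{ZTD26} is
\begin{equation}\label{e:old}
\dif Y_\tau=-\nabla F(Y_\tau)\dif\tau+\sqrt\eta\,\sigma(Y_\tau,Y_{\ul\tau})^{1/2}\dif W_\tau,\qquad Y_0=z_0 .
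\end{equation}
To correct it, let $B=\sum_{j=0}^4\eta^jB_j$ be the modified vector field of gradient descent. It is determined by comparing powers of $\eta$ in
\[
\sum_{l=1}^5\frac{\eta^l}{l!}(B\cdot\nabla)^{l-1}B=-\eta\nabla F+O(\eta^6).
\]
Thus $B_0=-\nabla F$, $B_1=-\frac12\nabla^2F\,\nabla F$, and each $B_j$ is a polynomial in derivatives of $F$. By Taylor's formula, the flow $\varphi_\tau$ of $B$ satisfies, uniformly in $x$,
\begin{equation}\label{e:bea}
\varphi_\eta(x)=x-\eta\nabla F(x)+O(\eta^6).
\end{equation}
Next define
\begin{equation}\label{e:par}
\alpha=\frac{(m-1)(2m-1)}{2m^2},\qquad \rho=\frac{3m}{8(2m-1)},\qquad \theta=1-2\rho,
\end{equation}
\[
\sigma_m(x,y)=\alpha\,\sigma\big(x+\rho\eta\nabla F(x),\,y+\rho\eta\nabla F(y)\big),\qquad P(x)=I+\theta\eta\nabla^2F(x).
\]
For a matrix $S$, let $\nabla^3F:S$ be the vector with entries $\Ll\nabla^2\partial_jF,S\Rr$. The \emph{corrected SDME} is
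\begin{equation}\label{e:new}
\dif Y_\tau=\Big[B(Y_\tau)+\frac{\theta\eta^2}{2}\nabla^3F(Y_\tau):\sigma_m(Y_\tau,Y_{\ul\tau})\Big]\dif\tau
+\sqrt\eta\,P(Y_\tau)\,\sigma_m(Y_\tau,Y_{\ul\tau})^{1/2}\dif W_\tau,
\end{equation}
with $Y_0=z_0$. As in \eqref{e:old}, the coefficients depend only on the current and reference points, and the diffusion vanishes when the two coincide.

The lower bound concerns a much larger class.

\begin{definition}\label{d:adm}
Let $K\ge1$. An equation
\[
\dif Y_\tau=\big[b_0(\tau,Y_\tau,Y_{\ul\tau})+\sqrt\eta\,b_1(\tau,Y)\big]\dif\tau+\sqrt\eta\,\Sigma(\tau,Y)\dif W_\tau,\qquad Y_0=z_0,
\]
in $\R^d$, driven by a Brownian motion of any finite dimension, is \emph{$K$-admissible} if the following conditions hold for all $\tau\le T$.
\begin{itemize}
\item[(a)] $b_0$ is measurable, $|b_0(\tau,0,0)|\le K$, and $b_0(\tau,\cdot,\cdot)$ is $\mcl C^2$ with first and second derivatives bounded by $K$.
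\item[(b)] $b_1$ and $\Sigma$ are predictable functionals of the path, $|b_1(\tau,0)|+\|\Sigma(\tau,0)\|_{\HS}\le K$, and for all continuous paths $\omega,\omega'$,
\[
|b_1(\tau,\omega)-b_1(\tau,\omega')|+\|\Sigma(\tau,\omega)-\Sigma(\tau,\omega')\|_{\HS}\le K\sup_{[0,\tau]}|\omega-\omega'|.
\]
\end{itemize}
Apart from this, the coefficients may depend in any way on $\eta$, $m$, $z_0$ and the $f_i$.
\end{definition}

Such an equation has a unique strong solution \cite[Theorem IX.2.1]{RY99}. Both \eqref{e:old} and \eqref{e:new} are admissible, with $K$ independent of $m,\eta,n$. Indeed, $\sigma=\Xi\Xi^*$ for $\Xi=n^{-1/2}(\xi_1,\dots,\xi_n)$. The Araki--Yamagami inequality \cite{AY81},
\[
\|(\Xi\Xi^*)^{1/2}-(\Xi'\Xi'^*)^{1/2}\|_{\HS}\le\sqrt2\,\|\Xi-\Xi'\|_{\HS},
\]
shows that the bounded functions $\sigma^{1/2}$ and $\sigma_m^{1/2}$ are Lipschitz.

\subsection{Main Results}

For an integer $r\ge1$ and a process $Y$, put
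\[
\mcl E_r(Y)=\max_{0\le s\le T/h}d_r(z_{sm},Y_{sh}),\qquad
\varepsilon_r=\sqrt\eta\,(\sqrt\eta\,h)^{r\wedge3}=
\begin{cases}m\eta^2,&r=1,\\ m^2\eta^{7/2},&r=2,\\ m^3\eta^5,&r\ge3.\end{cases}
\]

\begin{theorem}\label{t:up}
Under Assumption \ref{a:smooth}, there is a constant $C$, independent of $m$, $\eta$ and $n$, such that the solution of \eqref{e:new} satisfies
\[
\mcl E_r(Y)\le C\varepsilon_r
\]
for all $r\ge1$, $\eta\in(0,1]$, $2\le m\le T/\eta$ and $|z_0|\le R$.
\end{theorem}

For the lower bound, let $\psi(x)=\frac14e^{-1/(1-x)}$ for $x<1$ and $\psi(x)=0$ for $x\ge1$. Consider the problem
\begin{equation}\label{e:ex}
d=1,\quad n=3,\qquad f_i(x)=\frac{x^2}2-\beta_i\int_1^x\psi(y)\dif y,\qquad(\beta_1,\beta_2,\beta_3)=(2,-1,-1).
\end{equation}
Here $F(x)=x^2/2$. The $f_i$ are smooth, and $\frac12\le f_i''\le\frac32$ because $|\psi'|\le e^{-2}$.

\begin{theorem}\label{t:low}
Let $K\ge1$ and $r\ge1$.
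\begin{itemize}
\item[(i)] Let Assumption \ref{a:smooth} hold, and suppose that for some unit vector $e$,
\begin{equation}\label{e:skew}
\mu:=\frac1n\sum_{i=1}^n\big\Ll e,\big(\nabla^2f_i(z_0)-\nabla^2F(z_0)\big)\nabla F(z_0)\big\Rr^3\ne0 .
\end{equation}
Then there are $c,\delta,\eta_0>0$, depending also on $K$ and $\mu$, such that for $\eta\le\eta_0$ and $2\le m\le\delta/\eta$, every $K$-admissible equation satisfies $\mcl E_r(Y)\ge c\,\varepsilon_r$.
\item[(ii)] For the problem \eqref{e:ex}, there are $c,\eta_0>0$, depending only on $K,T,r$, with the following property. For all $\eta\le\eta_0$ and $2\le m\le T/\eta$, there is a starting point $z_0\in[\frac12,e^T]$ from which every $K$-admissible equation satisfies $\mcl E_r(Y)\ge c\,\varepsilon_r$. This point depends on $(m,\eta)$ only through $m\eta$.
\end{itemize}
\end{theorem}

In particular, if $m\asymp\eta^{-a}$ with $0\le a\le1$ and $2\le m\le T/\eta$, the best worst-case weak order of admissible equations is $5-3a$. For $r\ge3$, the proof of (ii) uses only multiples of $\sin x$, $\cos x$, $\sin2x$ and $\cos2x$. So the order does not increase if the constant may depend on the test function.

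\begin{remark}\label{r:old}
For the problem \eqref{e:ex}, the means of SVRG and of \eqref{e:old} at time $k\eta$ are $(1-\eta)^kz_0$ and $e^{-k\eta}z_0$. Thus \eqref{e:old} has $\mcl E_r\ge c|z_0|\eta$ for all $m$ and $r$. On the other hand, Lemma \ref{l:freeze} below gives $d_2(z_k,\varphi_{k\eta}(z_0))\le C\eta h^2$, and $\varphi$ is within $C\eta$ of the gradient flow. Hence order 1 in $d_2$ holds with no noise at all. For SGD this is well known, see \cite{Per25}.
\end{remark}

\section{The Proof of Theorem \ref{t:up}}

We first show that both processes are close to Gaussian, and then compare them on smooth test functions. In this section and the next, $N$ is a multiple of $m$ and $t=N\eta\le T$. The constants in the lemmas and propositions do not depend on $t$.

\subsection{Gaussian Approximation}

Let $\bar z_{k+1}=\bar z_k-\eta\nabla F(\bar z_k)$ with $\bar z_0=z_0$. For $k<N$, put
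\[
J_k=\big(I-\eta\nabla^2F(\bar z_{N-1})\big)\cdots\big(I-\eta\nabla^2F(\bar z_{k+1})\big),\qquad
\zeta_k=\eta J_k\,\xi_{\gamma_{k+1}}(\bar z_k,\bar z_{\ul k}),
\]
where $J_{N-1}=I$, and
\[
L=\sum_{k<N}\zeta_k,\qquad v^2=\eta^2\sum_{k<N}\max_i|\xi_i(\bar z_k,\bar z_{\ul k})|^2 .
\]
The $\zeta_k$ are independent and centered. Since $\|J_k\|\le C$ and $|\bar z_k-\bar z_{\ul k}|\le Ch$,
\begin{equation}\label{e:zeta}
|\zeta_k|\le C\eta h,\qquad\sum_{k<N}\|\zeta_k\|_\infty^2\le Cv^2,\qquad v\le Ch\sqrt{\eta t}.
\end{equation}
The next two lemmas are proved in Appendix \ref{ap:A}. For the lower bound, it is essential that the remainders are small relative to the actual size of the noise.

\begin{lemma}\label{l:linz}
For $2\le p<\infty$,
\[
\|z_N-\bar z_N\|_p+\|L\|_p\le Cv,\qquad\|z_N-\bar z_N-L\|_p\le C\sqrt{\eta t}\,v .
\]
\end{lemma}

\begin{lemma}\label{l:linY}
Let $Y$ solve a $K$-admissible equation, let $\bar Y$ solve it with the Brownian term deleted, and put $w^2=\eta\int_0^t\|\Sigma(\tau,\bar Y)\|_{\HS}^2\dif\tau$. Then $w\le C\sqrt{\eta t}$, and there is a centered Gaussian vector $G$ such that for $2\le p<\infty$,
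\[
\|Y_t-\bar Y_t\|_p+\|G\|_p\le Cw,\qquad\|Y_t-\bar Y_t-G\|_p\le C\sqrt{\eta t}\,w .
\]
If $t\le h$ or $t\le1/(8K)$, then also $\|G\|_2\ge cw$.
\end{lemma}

We use the following result \cite[Corollary 2.1]{FSWW26}: if $S$ is a finite sum of independent centered random vectors in $\R^d$, each of norm at most $\beta$, then
\begin{equation}\label{e:clt}
\mcl W_2(S,\mcl N(S))\le4\beta\sqrt d .
\end{equation}
A singular covariance is covered by restricting to its range.

For any pair $(X,X')$, the Gaussian pair with the same joint mean and covariance shows that $\mcl W_2(\mcl N(X),\mcl N(X'))\le\|X-X'\|_2$, as in \cite{Gel90}. Therefore
\[
\mcl W_2(X,\mcl N(X))\le2\|X-X'\|_2+\mcl W_2(X',\mcl N(X')).
\]
Take $X'=\bar z_N+L$ and $X'=\bar Y_t+G$. The two lemmas, \eqref{e:zeta} and \eqref{e:clt} give
\begin{equation}\label{e:gauss}
\mcl W_2(z_N,\mcl N(z_N))\le C\eta h,\qquad\mcl W_2(Y_t,\mcl N(Y_t))\le C\sqrt\eta\,w .
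\end{equation}

\subsection{Approximation for Smooth Test Functions}

For the rest of this section, $Y$ solves \eqref{e:new} and $x_\tau=\varphi_\tau(z_0)$. The next two lemmas are proved in Appendix \ref{ap:B}. The first allows us to evaluate the noise covariance along the curve $x_\tau$.

\begin{lemma}\label{l:freeze}
Let $\tau\le T$. Let either $(X_\tau,S)=(Y_\tau,\sigma_m)$, or $(X_\tau,S)=(z_{\tau/\eta},\sigma)$ with $\tau$ a multiple of $\eta$. Then, for $2\le p<\infty$,
\begin{equation}\label{e:fluct}
\|X_\tau-x_\tau\|_p\le C\sqrt\eta\,h,\qquad|\E X_\tau-x_\tau|\le C\eta h^2 .
\end{equation}
If $A$ is a symmetric matrix function which, with its first two derivatives, is continuous and bounded by $1$, then
\begin{equation}\label{e:freeze}
\big|\E\Ll A(X_\tau),S(X_\tau,X_{\ul\tau})\Rr-\Ll A(x_\tau),S(x_\tau,x_{\ul\tau})\Rr\big|\le C\eta h^3 .
\end{equation}
\end{lemma}

The second is the quadrature formula that determines \eqref{e:par}.

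\begin{lemma}\label{l:quad}
Let $\Gamma\in\mcl C^2([-h,2h]^3)$ be symmetric in its first two variables, with $\|\nabla^2\Gamma\|_\infty\le1$. Then
\[
\Big|\eta\sum_{k=0}^{m-1}(k\eta)^2\,\Gamma\big(k\eta,0,(k+1)\eta\big)-\alpha\int_0^h\tau^2\,\Gamma(\tau-\rho\eta,-\rho\eta,\tau+\theta\eta)\dif\tau\Big|\le C\eta h^4 .
\]
\end{lemma}

\begin{proposition}\label{p:smooth}
We have $d_4(z_N,Y_t)\le C\eta^2h^3$.
\end{proposition}

\begin{proof}
Let $g\in\mcl G_1^4$. For $\tau\in[-T,2T]$, put $g_\tau=g\circ\varphi_{t-\tau}$ and $H(\tau)=\nabla^2g_\tau(x_\tau)$. The derivatives of $g_\tau(x)$ in $(\tau,x)$ of orders one to four are bounded by $C$. Hence so are $H,H',H''$. Also
\begin{equation}\label{e:transport}
\partial_\tau g_\tau+\Ll B,\nabla g_\tau\Rr=0 .
\end{equation}

\emph{Step 1: the algorithm.} By \eqref{e:svrg} and \eqref{e:bea}, $z_{k+1}=\varphi_\eta(z_k)+\eta\xi_{\gamma_{k+1}}(z_k,z_{\ul k})+O(\eta^6)$. Moreover $g_{k\eta}=g_{(k+1)\eta}\circ\varphi_\eta$. The noise is conditionally centered, so Taylor's formula and \eqref{e:xi} give
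\[
\E g_{(k+1)\eta}(z_{k+1})-\E g_{k\eta}(z_k)=\frac{\eta^2}2\E\big\Ll\nabla^2g_{(k+1)\eta}(\varphi_\eta(z_k)),\sigma(z_k,z_{\ul k})\big\Rr+O(\eta^3h^3+\eta^6).
\]
Apply \eqref{e:freeze}, sum over $k$, and use $\eta\le h$. This yields
\begin{equation}\label{e:expz}
\E g(z_N)-g(x_t)=\frac{\eta^2}2\sum_{k<N}\big\Ll H((k+1)\eta),\sigma(x_{k\eta},x_{\ul k\eta})\big\Rr+O(\eta^2h^3).
\end{equation}

\emph{Step 2: the equation.} It\^o's formula and \eqref{e:transport} give
\[
\E g(Y_t)-g(x_t)=\frac\eta2\int_0^t\E\big\Ll A_\tau(Y_\tau),\sigma_m(Y_\tau,Y_{\ul\tau})\big\Rr\dif\tau,
\]
where
\[
A_\tau=P\,\nabla^2g_\tau\,P+\theta\eta\sum_j\partial_jg_\tau\,\nabla^2\partial_jF .
\]
By \eqref{e:freeze}, replacing $Y$ by $x$ in the integral costs $O(\eta^2h^3)$. Differentiate \eqref{e:transport} twice in space, and use that $B+\nabla F$ and its derivatives are $O(\eta)$. With all functions evaluated at $x_\tau$, we get
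\[
H'(\tau)=\nabla^2F\,H(\tau)+H(\tau)\nabla^2F+\sum_j\partial_jg_\tau\,\nabla^2\partial_jF+O(\eta).
\]
Consequently
\[
A_\tau(x_\tau)=H(\tau)+\theta\eta H'(\tau)+O(\eta^2)=H(\tau+\theta\eta)+O(\eta^2).
\]
Next, the curves $\tau\mapsto x_\tau+\rho\eta\nabla F(x_\tau)$ and $\tau\mapsto x_{\tau-\rho\eta}$ differ by $O(\eta^2)$ in $\mcl C^1$. The increments of $u_i$ along them over $[\ul\tau,\tau]$ are therefore $O(h)$ and differ by $O(\eta^2h)$. Hence
\[
\sigma_m(x_\tau,x_{\ul\tau})=\alpha\,\sigma(x_{\tau-\rho\eta},x_{\ul\tau-\rho\eta})+O(\eta^2h^2),
\]
and both sides are $O(h^2)$. Since $\eta^3h^2\le\eta^2h^3$, we obtain
\begin{equation}\label{e:expY}
\E g(Y_t)-g(x_t)=\frac{\eta\alpha}2\int_0^t\big\Ll H(\tau+\theta\eta),\sigma(x_{\tau-\rho\eta},x_{\ul\tau-\rho\eta})\big\Rr\dif\tau+O(\eta^2h^3).
\end{equation}

\emph{Step 3: comparison over an epoch.} Put $U_i(\tau)=u_i(x_\tau)$ and
\[
q_i(\tau_1,\tau_2)=\int_0^1U_i'\big(\lambda\tau_1+(1-\lambda)\tau_2\big)\dif\lambda,\qquad
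\Gamma(\tau_1,\tau_2,\tau_3)=\E\big\Ll H(\tau_3)q_\gamma(\tau_1,\tau_2),q_\gamma(\tau_1,\tau_2)\big\Rr .
\]
Then $\Gamma$ is symmetric in $(\tau_1,\tau_2)$, its second derivatives are bounded by $C$, and
\[
\Ll H(\tau_3),\sigma(x_{\tau_1},x_{\tau_2})\Rr=(\tau_1-\tau_2)^2\,\Gamma(\tau_1,\tau_2,\tau_3).
\]
Apply Lemma \ref{l:quad} to the translate of $\Gamma$ by $(sh,sh,sh)$. The contributions of the $s$-th epoch to \eqref{e:expz} and \eqref{e:expY} differ by $O(\eta^2h^4)$. There are at most $T/h$ epochs, which proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{t:up}}

\begin{proof}
Let $q$ be a polynomial of degree at most 2 with coefficients bounded by 1. Fix a smooth compactly supported $\chi$ equal to 1 on the unit ball. Then $q\chi\in C\mcl G_1^4$ and $|q(x)-q(x)\chi(x)|\le C|x|^4$. Proposition \ref{p:smooth} and \eqref{e:fluct} give
\begin{equation}\label{e:poly}
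|\E q(z_N-x_t)-\E q(Y_t-x_t)|\le C\eta^2h^3+C\eta^2h^4\le C\eta^2h^3 .
\end{equation}
So the means of $z_N$ and $Y_t$, and their covariances $S$ and $S'$, differ by $O(\eta^2h^3)$. The Powers--St{\o}rmer inequality \cite{PS70} states that $\|S^{1/2}-S'^{1/2}\|_{\HS}^2\le\operatorname{tr}|S-S'|$. Coupling the two Gaussian laws through one standard normal vector, we get $\mcl W_2(\mcl N(z_N),\mcl N(Y_t))\le C\eta h^{3/2}$.

For \eqref{e:new}, the curve $\bar Y$ has bounded speed, so $w\le C\sqrt\eta\,h$. Together with \eqref{e:gauss}, this gives
\[
\mcl W_2(z_N,Y_t)\le C\eta h .
\]
Now let $r\le3$ and $g\in\mcl G_1^r$. Write $g(x)=q(x-x_t)+\tilde g(x)$, where $q$ is the Taylor polynomial of degree $r-1$ at $x_t$. Then $|\nabla\tilde g(x)|\le|x-x_t|^{r-1}$. An optimal coupling, the Cauchy--Schwarz inequality and \eqref{e:fluct} yield
\[
|\E\tilde g(z_N)-\E\tilde g(Y_t)|\le C(\sqrt\eta\,h)^{r-1}\,\mcl W_2(z_N,Y_t)\le C\varepsilon_r .
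\]
By \eqref{e:poly}, the polynomial contributes at most $C\varepsilon_3\le C\varepsilon_r$. Finally, $d_r\le d_3$ for $r>3$.
\end{proof}

\section{The Proof of Theorem \ref{t:low}}

\subsection{A Skewness Criterion}

A competing equation need not have the right mean or variance. We therefore use one statistic that measures spread, and a second that vanishes on every Gaussian law. For a real random variable $X$ with independent copies $X',X''$ and characteristic function $\phi$, put
\begin{align*}
\mcl I_\lambda(X)&=2\,\E\sin^2\big(\lambda(X-X')/2\big)=1-|\phi(\lambda)|^2,\\
\mcl J_\lambda(X)&=\E\sin\big(\lambda(2X-X'-X'')\big)=\operatorname{Im}\big[\phi(2\lambda)\overline{\phi(\lambda)}^{\,2}\big].
\end{align*}
Both are translation invariant, and $\mcl J_\lambda(X)=0$ if $X$ is Gaussian. For $X,Z\in L^3$ on one probability space and $\lambda>0$,
\begin{align}
\big|\mcl I_\lambda(X)^{1/2}-\mcl I_\lambda(Z)^{1/2}\big|&\le\lambda\|X-Z\|_2,\label{e:I}\\
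|\mcl J_\lambda(X)-\mcl J_\lambda(Z)|&\le C\lambda^3(\|X\|_3+\|Z\|_3)^2\|X-Z\|_3 .\label{e:J}
\end{align}
The first is the triangle inequality in $L^2$. For the second, note that $2X-X'-X''$ is centered. So we may replace $\sin y$ by $\sin y-y$, whose derivative is bounded by $y^2/2$, and apply H\"older's inequality.

For $\lambda\ge1$ and a unit vector $e$, the functions $\lambda^{-r}\cos(\lambda\Ll e,x\Rr)$ and $\lambda^{-r}\sin(\lambda\Ll e,x\Rr)$ belong to $\mcl G_1^r$. Writing $X^e=\Ll e,X\Rr$, we conclude that
\begin{equation}\label{e:test}
|\mcl I_\lambda(z_N^e)-\mcl I_\lambda(Y_t^e)|+|\mcl J_\lambda(z_N^e)-\mcl J_\lambda(Y_t^e)|\le C\lambda^r\,d_r(z_N,Y_t),\qquad\lambda\ge1 .
\end{equation}

\begin{proposition}\label{p:crit}
Under Assumption \ref{a:smooth}, there are $\Lambda,c,\eta_1>0$ with the following property. Let $\eta\le\eta_1$, and let $t\le h$ or $t\le1/(8K)$. Suppose that $v>0$ and that, for some unit vector $e$,
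\begin{equation}\label{e:crit}
\kappa:=\Big|\sum_{k<N}\E(\zeta_k^e)^3\Big|\ge\Lambda\big(\sqrt{\eta t}\,v^3+\eta^2h^2v\big).
\end{equation}
Then every $K$-admissible equation satisfies $d_r(z_N,Y_t)\ge c\,\kappa\,v^{(r\wedge3)-3}$.
\end{proposition}

\begin{proof}
Take $w$ and $G$ from Lemma \ref{l:linY}. Since $v,w\le C\sqrt\eta$, the intervals for $\lambda$ below are nonempty when $\eta_1$ is small. Let $C_0\ge1$ be a constant to be chosen in the first case.

\emph{Case 1: $w\ge C_0v$.} Some coordinate vector $e'$ has $\|G^{e'}\|_2\ge cw$. For $1\le\lambda\le1/w$, it follows that
\[
\mcl I_\lambda(G^{e'})=1-\exp\big(-\lambda^2\|G^{e'}\|_2^2\big)\ge c\lambda^2w^2 .
\]
By \eqref{e:I} and Lemmas \ref{l:linz} and \ref{l:linY},
\[
\mcl I_\lambda(Y_t^{e'})^{1/2}\ge(c-C\sqrt\eta)\lambda w,\qquad\mcl I_\lambda(z_N^{e'})^{1/2}\le C\lambda w/C_0 .
\]
Fix $C_0$ large and $\eta_1$ small. Then \eqref{e:test} gives $d_r(z_N,Y_t)\ge c\lambda^{2-r}w^2$. Choose $\lambda=1/w$ if $r=1$, and $\lambda=1$ otherwise. We get $d_r(z_N,Y_t)\ge cw^{r\wedge2}\ge cv^{r\wedge3}$. This suffices, because $\kappa\le Cv^3$ by \eqref{e:zeta}.

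\emph{Case 2: $w<C_0v$.} By \eqref{e:J} and the same two lemmas,
\begin{equation}\label{e:Jrem}
|\mcl J_\lambda(Y_t^e)|+|\mcl J_\lambda(z_N^e)-\mcl J_\lambda(L^e)|\le C\lambda^3\sqrt{\eta t}\,v^3 .
\end{equation}
Let $\omega_k$ be $2\zeta_k^e$ minus two independent copies of $\zeta_k^e$. It is centered, and its second and third moments are six times those of $\zeta_k^e$. Let $1\le\lambda\le c_0/v$, where $c_0$ is a small constant. By \eqref{e:zeta}, $|\lambda\omega_k|\le Cc_0$ and $\sum_k\|\omega_k\|_\infty^4\le C\eta^2h^2v^2$. Expanding the logarithm gives
\[
\Theta:=\sum_{k<N}\log\E\exp(\mathrm i\lambda\omega_k)=-3\lambda^2\sum_{k<N}\E(\zeta_k^e)^2-\mathrm i\lambda^3\sum_{k<N}\E(\zeta_k^e)^3+O(\lambda^4\eta^2h^2v^2),
\]
and $|\Theta|\le1$ if $c_0$ is small. Hence
\[
|\mcl J_\lambda(L^e)|=|\operatorname{Im}\exp\Theta|\ge c|\operatorname{Im}\Theta|\ge c\lambda^3(\kappa-C\eta^2h^2v).
\]
For $\Lambda$ large, this and \eqref{e:crit}, \eqref{e:Jrem} imply $|\mcl J_\lambda(z_N^e)-\mcl J_\lambda(Y_t^e)|\ge c\lambda^3\kappa$. By \eqref{e:test}, $d_r(z_N,Y_t)\ge c\lambda^{3-r}\kappa$. Choose $\lambda=c_0/v$ if $r\le2$, and $\lambda=1$ otherwise.
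\end{proof}

\subsection{Proof of Theorem \ref{t:low}}

\begin{proof}
We have $v\le C\sqrt\eta\,h$ and $(r\wedge3)-3\le0$. So in each part it is enough to find a time $t$ at which Proposition \ref{p:crit} applies and $\kappa\ge c\eta^2h^3$.

(i) Let $\delta\le T\wedge\frac1{8K}$ and $h\le\delta$. Take $t=h\lfloor\delta/h\rfloor\in[\delta/2,\delta]$. For $k<N$ and $j=k-\ul k$, we have
\[
\bar z_k=z_0+O(\delta),\qquad J_k=I+O(\delta),\qquad\bar z_k-\bar z_{\ul k}=-j\eta\big(\nabla F(z_0)+O(\delta)\big).
\]
Therefore
\[
\zeta_k=j\eta^2\Big[\big(\nabla^2f_{\gamma_{k+1}}(z_0)-\nabla^2F(z_0)\big)\nabla F(z_0)+O(\delta)\Big],\qquad
\E(\zeta_k^e)^3=j^3\eta^6\big(\mu+O(\delta)\big).
\]
There are $t/h$ epochs, and $\sum_{j<m}j^3\ge m^4/16$. For small $\delta$ we obtain
\[
\kappa\ge\frac{|\mu|}{32}\,\eta^2h^3t .
\]
In particular $v>0$. On the other hand, \eqref{e:zeta} gives
\[
\sqrt{\eta t}\,v^3+\eta^2h^2v\le C\eta^2h^3t\,\big(\delta+\sqrt{\eta/\delta}\big).
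\]
Neither $C$ nor $\Lambda$ depends on $\delta$. Choosing first $\delta$ and then $\eta_0$ small, we obtain \eqref{e:crit}. This proves (i).

(ii) Take $R=e^T$ and use Remark \ref{r:cut}. We have $u_i=\beta_i\psi$ and $\E\beta_\gamma^3=2$. Since $\psi'(\frac12)\ne0$, condition \eqref{e:skew} holds at $z_0=\frac12$. Part (i) provides $\delta>0$ and settles the case $h\le\delta$.

Let $\delta<h\le T$. For a constant $\ell\in(0,\delta]$ to be chosen, take
\[
z_0=e^{h-\ell},\qquad N=m,\qquad t=h .
\]
Then $\psi(z_0)=0$ and $\bar z_k=(1-\eta)^kz_0=\exp(h-\ell-k\eta+O(\eta))$. With $a_k=\psi(\bar z_k)\ge0$,
\[
\zeta_k=\eta(1-\eta)^{m-1-k}\beta_{\gamma_{k+1}}a_k,\qquad v^2=4\eta^2\sum_{k<m}a_k^2 .
\]
We have $a_k=0$ unless $k\eta\ge h-\ell-C\eta$. So for $\eta$ small in terms of $\ell$, at most $2\ell/\eta$ of the $a_k$ are nonzero. H\"older's inequality gives
\[
\kappa\ge2e^{-6T}\eta^3\sum_{k<m}a_k^3\ge\frac{e^{-6T}}4\sqrt{\frac\eta{2\ell}}\;v^3 .
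\]
Fix $\ell$ so small that the right side is at least $2\Lambda\sqrt{\eta T}\,v^3$. By a Riemann sum, uniformly in $h\in(\delta,T]$,
\[
\frac{v^2}\eta=4\int_0^\ell\psi(e^{-\tau})^2\dif\tau+O(\eta),
\]
and the integral is positive. Thus $v\asymp\sqrt\eta$ and $\kappa\ge c\eta^2$, whereas $\eta^2h^2v=O(\eta^{5/2})$. Hence \eqref{e:crit} holds for small $\eta$. Since $h\le T$, we also have $\kappa\ge c\eta^2h^3$.
\end{proof}

\section{Two Quadratic Examples}

In this section $d=1$, $z_0=1$ and $f_i(x)=(1-\beta_i)x^2/2$, where $\E\beta_\gamma=0$, $\E\beta_\gamma^2=1$ and $\E\beta_\gamma^3\neq0$. Then $F(x)=x^2/2$, $\sigma(x,y)=(x-y)^2$, and \eqref{e:skew} holds.

\subsection{Epochs of Length Two}

For $m=2$ we have $z_2=(1-\eta)^2-\eta^2\beta_{\gamma_2}$, so $\operatorname{Var}z_2=\eta^4$. The parameters are $\alpha=\frac38$, $\rho=\frac14$, $\theta=\frac12$, and $B(x)=-\nu x$ with $\nu=1+\frac\eta2+O(\eta^2)$. For the corrected SDME, It\^o's isometry gives
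\begin{align*}
\operatorname{Var}Y_{2\eta}&=\eta\alpha(1+\rho\eta)^2(1+\theta\eta)^2\int_0^{2\eta}e^{-2\nu(2\eta-\tau)}\big[(1-e^{-\nu\tau})^2+O(\eta^4)\big]\dif\tau\\
&=\tfrac38\big(1+\tfrac32\eta\big)\cdot\tfrac83\big(1-\tfrac32\eta\big)\eta^4+O(\eta^6)=\eta^4+O(\eta^6).
\end{align*}
With the diffusion coefficient of \eqref{e:old}, the same computation gives $\frac83\eta^4+O(\eta^5)$. Correcting only the drift would therefore leave the variance wrong by a factor $\frac83$.

\subsection{Long Epochs}\label{s:long}

The restriction $m\eta\le\delta$ in Theorem \ref{t:low}(i) cannot be dropped. This is why part (ii) needs a special problem.

\begin{proposition}
For the quadratic problem above, with $m\eta=1\le T$ and $\eta$ small, there is a $K$-admissible equation, with $K$ independent of $\eta$, such that $\mcl E_4(Y)\le C\eta^{5/2}$.
\end{proposition}

\begin{proof}
Let $\nu=-\eta^{-1}\log(1-\eta)$, so that $\E z_m=\bar z_m=e^{-\nu}$. For $N=m$, the formula for $\zeta_k$ gives $\operatorname{Var}L\asymp\eta$ and $\E L^3=O(\eta^2)$. By Lemma \ref{l:linz}, $z_m$ has variance of order $\eta$ and standardized skewness $O(\sqrt\eta)$. For $a\in\R$ and $b>0$, consider
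\[
\dif Y_\tau=-\nu Y_\tau\dif\tau+\sqrt\eta\,\big[aY_\tau+(b-a)e^{-\nu(\tau-\ul\tau)}Y_{\ul\tau}\big]\dif W_\tau .
\]
Its solution satisfies $e^\nu Y_1=1+\frac ba(e^{a\sqrt\eta W_1-a^2\eta/2}-1)$, understood as a limit if $a=0$. The standardized skewness of $Y_1$ is $\operatorname{sgn}(a)(e^{a^2\eta}+2)(e^{a^2\eta}-1)^{1/2}$. This takes every real value and has modulus at least $3|a|\sqrt\eta$. Also $\operatorname{Var}Y_1$ is proportional to $b^2$ and at least $e^{-2\nu}b^2\eta$. So we can choose $a,b=O(1)$ such that $Y_1$ and $z_m$ have the same first three moments.

The variables $Y_s$ and $z_{sm}$ are products of $s$ independent copies of $Y_1$ and $z_m$. Their first three moments therefore agree too, and \eqref{e:gauss} gives $\mcl W_2(z_{sm},Y_s)\le C\eta$. By Lemmas \ref{l:linz} and \ref{l:linY}, both are within $C\sqrt\eta$ of $e^{-\nu s}$ in $L^6$. Subtract from $g\in\mcl G_1^4$ its cubic Taylor polynomial at $e^{-\nu s}$. As in the proof of Theorem \ref{t:up}, the remainder contributes at most $C\eta^{3/2}\cdot\eta$.
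\end{proof}

\section{Conclusions}

For smooth objectives on a finite horizon, the corrected SDME \eqref{e:new} approximates the output of SVRG with weak error $O(m^3\eta^5)$. No admissible equation improves this rate in the worst case, and the same is true of the rates $m\eta^2$ in $d_1$ and $m^2\eta^{7/2}$ in $d_2$. The obstruction is the third cumulant of the gradient noise, which variance reduction shrinks by the factor $(m\eta)^3$.

The lower bound does not cover equations with jumps, or equations whose regularity deteriorates as $\eta\to0$. We have not optimized the dependence on $d$ and $T$. Nor have we determined the best order for problems with symmetric gradient noise, where this obstruction is absent.

\appendix

\section{Proof of Lemmas \ref{l:linz} and \ref{l:linY}}\label{ap:A}

We use Burkholder's inequality in the form $\|\sum_jD_j\|_p^2\le C\sum_j\|D_j\|_p^2$ for martingale differences $D_j$ and $p\ge2$, together with its analogue for stochastic integrals.

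\begin{proof}[Proof of Lemma \ref{l:linz}]
Put $V_k=z_k-\bar z_k$ and $a_k=\max_{j\le k}\|V_j\|_p^2$. Put also
\[
\bar\xi_k=\xi_{\gamma_{k+1}}(\bar z_k,\bar z_{\ul k}),\qquad D_k=\xi_{\gamma_{k+1}}(z_k,z_{\ul k})-\bar\xi_k .
\]
Both are martingale differences, and $\|D_k\|_p^2\le Ca_k$. By \eqref{e:svrg},
\[
V_{k+1}=V_k-\eta[\nabla F(z_k)-\nabla F(\bar z_k)]+\eta\bar\xi_k+\eta D_k .
\]
Summing gives $a_k\le Cv^2+C\eta\sum_{j<k}a_j$ for $k\le N$. Gronwall's inequality yields $a_N\le Cv^2$. The bound $\|L\|_p\le Cv$ follows from \eqref{e:zeta}.

Since $\nabla F(z_k)-\nabla F(\bar z_k)=\nabla^2F(\bar z_k)V_k+O(|V_k|^2)$, solving the linear recursion gives
\[
V_N-L=\eta\sum_{k<N}J_kD_k+O\Big(\eta\sum_{k<N}|V_k|^2\Big).
\]
The $J_k$ are deterministic and bounded. Using the first estimate with exponents $p$ and $2p$, we get $\|V_N-L\|_p\le C\sqrt{\eta t}\,v+Ctv^2$. Finally, $v\le C\sqrt{\eta t}$.
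\end{proof}

\begin{proof}[Proof of Lemma \ref{l:linY}]
By Gronwall's inequality $\bar Y$ is bounded, so $w\le C\sqrt{\eta t}$. The process
\[
\mcl M_\tau=\sqrt\eta\int_0^\tau\Sigma(\tau',\bar Y)\dif W_{\tau'}
\]
is a Gaussian martingale with $\|\mcl M_t\|_2=w$. Put $V=Y-\bar Y$. Then
\begin{align*}
\dif V_\tau={}&\big[b_0(\tau,Y_\tau,Y_{\ul\tau})-b_0(\tau,\bar Y_\tau,\bar Y_{\ul\tau})\big]\dif\tau+\dif\mcl M_\tau\\
&+\sqrt\eta\,\big[b_1(\tau,Y)-b_1(\tau,\bar Y)\big]\dif\tau+\sqrt\eta\,\big[\Sigma(\tau,Y)-\Sigma(\tau,\bar Y)\big]\dif W_\tau .
\end{align*}
The Burkholder--Davis--Gundy and Gronwall inequalities give $\|\sup_{\tau\le t}|V_\tau|\|_p\le Cw$ for each $p\ge2$.

Let $Q^1_\tau,Q^2_\tau$ be the derivatives of $b_0$ in its two space variables at $(\tau,\bar Y_\tau,\bar Y_{\ul\tau})$. Define
\[
G_\tau=\int_0^\tau\big(Q^1_{\tau'}G_{\tau'}+Q^2_{\tau'}G_{\ul{\tau'}}\big)\dif\tau'+\mcl M_\tau,\qquad G=G_t .
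\]
This equation is linear with deterministic coefficients. So $G$ is centered Gaussian, and $\sup_{\tau\le t}\|G_\tau\|_2\le e^{2Kt}w$. In particular $\|G\|_p\le Cw$. By Taylor's formula, $V_\tau-G_\tau$ solves the same linear equation with $\mcl M_\tau$ replaced by a process whose $L^p$ norm is at most
\[
C\big(tw^2+\sqrt\eta\,tw+\sqrt{\eta t}\,w\big)\le C\sqrt{\eta t}\,w .
\]
Gronwall's inequality gives the bound on $V_t-G$.

If $t\le1/(8K)$, then $\|G\|_2\ge(1-2Kte^{2Kt})w\ge w/2$. If $t\le h$, then $G_{\ul\tau}=0$ for $\tau<t$. In that case $G=\int_0^t\Psi_\tau\dif\mcl M_\tau$, where the fundamental matrices $\Psi_\tau$ are deterministic and $\|\Psi_\tau^{-1}\|\le e^{KT}$. It\^o's isometry gives $\|G\|_2\ge e^{-KT}w$.
\end{proof}

\section{Proof of Lemmas \ref{l:freeze} and \ref{l:quad}}\label{ap:B}

\begin{proof}[Proof of Lemma \ref{l:freeze}]
In both cases $\|X_\tau-X_{\ul\tau}\|_p\le Ch$. For SVRG this is \eqref{e:xi}. For \eqref{e:new} the coefficients are bounded, so the norm is at most $Ch+C\sqrt{\eta h}\le Ch$.

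Put $V_\tau=X_\tau-x_\tau$. The increment of $V$ over an interval of length $l$ is the sum of three terms:
\begin{itemize}
\item the integral of $B(X_\tau)-B(x_\tau)$, or the sum of the terms $-\eta[\nabla F(z_k)-\nabla F(x_{k\eta})]$;
\item a martingale increment with $L^p$ norm at most $Ch\sqrt{\eta l}$;
\item a remainder with $L^p$ norm at most $C\eta h^2l$, which comes from the second drift term in \eqref{e:new}, or from the error in \eqref{e:bea}.
\end{itemize}
Gronwall's inequality gives $\|V_\tau\|_p\le C\sqrt\eta\,h$. For any function $\Phi$ with bounded first and second derivatives, Taylor's formula gives
\[
|\E\Phi(X_\tau)-\Phi(x_\tau)|\le C|\E V_\tau|+C\|V_\tau\|_2^2 .
\]
Taking expectations in the decomposition and applying Gronwall's inequality again, we get $|\E V_\tau|\le C\eta h^2$. This proves \eqref{e:fluct}. For $\Delta=V_\tau-V_{\ul\tau}$, it follows that $|\E\Delta|\le C\eta h^2$. The decomposition with $l\le h$ also gives $\|\Delta\|_2\le C\sqrt\eta\,h^{3/2}$.

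We have $u_i(x)-u_i(y)=\int_0^1\nabla u_i(y+\lambda(x-y))\dif\lambda\,(x-y)$, and the same formula holds for $x\mapsto u_i(x+\rho\eta\nabla F(x))$. Hence
\[
\Ll A(x),S(x,y)\Rr=\Ll Q(x,y)(x-y),x-y\Rr
\]
for a symmetric matrix function $Q$ that is bounded by $C$ together with its first two derivatives. Put $\hat Q=Q(X_\tau,X_{\ul\tau})$, $\bar Q=Q(x_\tau,x_{\ul\tau})$ and $D=x_\tau-x_{\ul\tau}$. Then $|D|\le Ch$. By \eqref{e:fluct}, $\|\hat Q-\bar Q\|_2\le C\sqrt\eta\,h$ and $\|\E\hat Q-\bar Q\|\le C\eta h^2$. Since $X_\tau-X_{\ul\tau}=D+\Delta$, the difference in \eqref{e:freeze} equals
\[
\Ll(\E\hat Q-\bar Q)D,D\Rr+2\Ll\bar QD,\E\Delta\Rr+2\E\Ll(\hat Q-\bar Q)D,\Delta\Rr+\E\Ll\hat Q\Delta,\Delta\Rr .
\]
The four terms are $O(\eta h^4)$, $O(\eta h^3)$, $O(\eta h^{7/2})$ and $O(\eta h^3)$. As $h\le T$, this proves \eqref{e:freeze}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:quad}]
By \eqref{e:par},
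\[
\sum_{k<m}k^2=\frac{\alpha m^3}3,\qquad
\frac{\sum_{k<m}k^3}{\sum_{k<m}k^2}=\frac{3m(m-1)}{2(2m-1)}=\frac{3m}4-2\rho=\frac{3m}4+\theta-1 .
\]
The mean of $\tau$ under the weight $\tau^2$ on $[0,h]$ is $3h/4$. So these identities say that the formula is exact for $\Gamma=1$, $\Gamma=\tau_1+\tau_2$ and $\Gamma=\tau_3$. By symmetry, the affine Taylor polynomial of $\Gamma$ at $0$ is a combination of these three functions. After subtracting it, we may assume that $|\Gamma|\le Ch^2$ and $|\nabla\Gamma|\le Ch$.

The integral is now $O(h^5)$, and $|1-\alpha|\le2/m$. Replacing $\alpha$ by $1$ therefore costs $O(h^5/m)=O(\eta h^4)$. For $\tau\in[k\eta,(k+1)\eta]$, the arguments of $\Gamma$ in the sum and in the integral differ by $O(\eta)$, and $\tau^2-(k\eta)^2=O(\eta h)$. Thus the integrand differs from the $k$-th summand by $O(\eta h^3)$. Integrating over $[0,h]$ completes the proof.
\end{proof}

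\end{document}
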